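# Large variance Gaussian priors: exact maxisets and sharp conditions on the hyperparameters, in white noise and in elliptic inverse problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the maxisets of wavelet Bayesian rules whose prior mixes a Dirac mass with a Gaussian distribution of large variance. The signal is observed in white noise through a known operator whose wavelet Gram matrix satisfies invertibility and decay conditions. This covers the identity and, for regular enough wavelets, every injective elliptic pseudo-differential operator of order $-a\le0$ on the circle. The loss is $L_p$, with $2\le p<\infty$ or $\max(1,2/(2a+1))<p<2$.

We assume that the prior variance exceeds the noise variance by at least a logarithmic factor, and that the normalized prior weight lies between two positive powers of the noise level. The maxiset of the posterior median, of the posterior mean, or of the posterior itself is then empty, or reduced to $\{0\}$, or the intersection of a Besov space and a weak Besov space. We give necessary and sufficient conditions for each case, logarithmic factors included. They depend on the operator only through $a$. In the direct model with quadratic loss, the exponents $63/2$ and $65/2$ in the theorem of Autin, Picard and Rivoirard are replaced by the optimal value $3/2$.

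## 1 Introduction

A standard Bayesian description of a sparse signal gives its suitably normalized wavelet coefficients independent priors of the form
$$\theta_i\sim\frac{w}{1+w}\,\mathcal N(0,\tau^2)+\frac1{1+w}\,\delta(0).\tag{1}$$
The Gaussian component is convenient because it is conjugate, but it shrinks large coefficients too much unless $\tau$ is large. Theory has therefore often favored heavier tails; see [Johnstone and Silverman, 2004] and [Castillo and van der Vaart, 2012].

[Autin et al., 2006] compared these priors through their maxisets, the sets of all functions estimated at a prescribed rate. They worked in the white noise model with quadratic loss. For one particular large variance and for very small weights, they proved that the posterior median and mean have the maxiset of thresholding rules, found by [Cohen et al., 2001] and [Kerkyacharian and Picard, 2000]. [Rivoirard, 2005] treated heavy-tailed priors in heteroscedastic sequence models. In both works the posterior is a product measure, and each coefficient is estimated from a single observation.

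Later results on such priors mostly concern rates over given classes. [Hoffmann et al., 2015] obtained adaptive posterior rates in white noise, and [Yoo et al., 2017] extended them to nearly uniform regression designs. The coordinatewise bounds of [Castillo et al., 2015] for linear regression use a small mutual coherence. For inverse problems, [Ray, 2013] and [Gugushvili et al., 2020] derived contraction rates in Hilbert norms by testing arguments. These results do not identify the functions at which a given rate is attained.

We address two questions. Exactly which pairs $(\tau,w)$ give the maxiset of thresholding? And does the answer survive when the signal is observed through an operator that couples the wavelet coefficients?

Theorem 1 answers both. Let $\epsilon$ be the noise level. The theorem applies when $\tau^2/\epsilon^2\ge\log(1/\epsilon)$ and $w\epsilon/\tau$ lies between two positive powers of $\epsilon$, for the $L_p$ losses and the operators of Section 2.1. It identifies the maxiset for every such choice of hyperparameters. Correlations between neighboring coefficients need not be small, yet the conditions do not involve them, even at the logarithmic scale. As far as we know, the maxiset of these rules had not been determined in a model where the posterior is not a product. The main step is to show that the posterior rarely puts a nonzero coefficient outside a deterministic set, whose weighted size is comparable to that of the set of large coefficients.

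Section 2 presents the model and the rules. Section 3 introduces the functional spaces and recalls the earlier theorem. Section 4 states and proves the main result. Two statements about operators are proved in the Appendix.

## 2 Model and Bayesian rules

We observe
$$Y_\epsilon(dx)=Kf(x)\,dx+\epsilon W(dx),\qquad x\in[0,1],$$
where $W$ is a Brownian motion, $f\in L_p$, and $K:L_p\to L_2$ is a known bounded linear operator. We put
$$L=\log(1/\epsilon),\qquad t=t_\epsilon=\epsilon\sqrt L.$$
All statements are for $\epsilon$ small enough, and the positive constants $c,C$ do not depend on $\epsilon$. For a sequence $z$ and an index set $A$, $z_A$ is the restriction of $z$ to $A$, extended by zero when needed.

### 2.1 The basis and the operator

Let $(\psi_i)$ be an orthonormal basis of compactly supported wavelets, periodized or adapted to the interval. Level $j\ge0$ contains $n_j\asymp2^j$ functions, the scaling functions being counted in level $0$. To the index $i=(j,n)$, $0\le n<n_j$, we attach the level $j_i=j$, the point $x_i=n/n_j$ and the interval $I_i=[x_i,x_i+1/n_j)$. In the periodic case, $|x-x'|$ is the distance on the circle.

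Fix a degree of ill-posedness $a\ge0$ and $1<p<\infty$. We assume that
$$\gamma:=p(a+\tfrac12)-1>0\qquad\text{or}\qquad(a,p)=(0,2).\tag{2}$$
This holds for every $p\ge2$. Put $e_i=2^{aj_i}\psi_i$ and write $f=\sum_i\theta_ie_i$. Let $X$ be the space of coefficient sequences of $L_p$ functions, with norm $\|z\|_X=\|\sum_iz_ie_i\|_{L_p}$. The Littlewood–Paley characterization ([Meyer, 1990]; Parseval's identity if $p=2$) reads
$$\|z\|_X\asymp\Big\|\Big(\sum_iz_i^2\,2^{(2a+1)j_i}\mathbf 1_{I_i}\Big)^{1/2}\Big\|_{L_p}.\tag{3}$$
In particular, $\|z\|_X\le C\|z'\|_X$ whenever $|z_i|\le|z_i'|$ for all $i$.

Let $G_{ik}=\langle Ke_i,Ke_k\rangle$. We make three assumptions.

- **(K1)** There is $c_1>0$ such that $\langle z,Gz\rangle\ge c_1\|z\|_2^2$ for finitely supported $z$.
- **(K2)** For some $\nu>2$, $\ |G_{ik}|\le C\,2^{-\nu|j_i-j_k|}\big(1+2^{\min(j_i,j_k)}|x_i-x_k|\big)^{-\nu}$.
- **(K3)** $G$ is an isomorphism of $X$, and $\|z\|_\infty\le C\|Gz\|_\infty$ for finitely supported $z$.

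In the direct model, $K$ is the identity, $a=0$ and $G=I$, so the assumptions hold. They also hold in many models that are not diagonal.

**Proposition 1.** *Let $K$ be an injective elliptic pseudo-differential operator on the circle, with symbol in $S^{-a}_{1,0}$. For periodized Daubechies wavelets of high enough order, depending only on $a$, (K1)–(K3) hold.*

An example is $Kf=h\cdot(g*f)$, with $h$ smooth and positive and $\hat g(n)=(1+n^2)^{-a/2}$. This is deconvolution with a noise level that varies in space.

Put $d(i,k)=2^{|j_i-j_k|}+2^{\min(j_i,j_k)}|x_i-x_k|$. Summing level by level and using (K2), we get
$$\Gamma:=1+\sup_i\sum_k|G_{ik}|\,d(i,k)<\infty,\qquad\#\{k:d(i,k)\le r\}\le Cr^2\quad(r\ge1).\tag{4}$$

### 2.2 Gaussian priors

Let $J$ be an integer with $2^J\asymp t^{-2/(2a+1)}$, and let $\Lambda=\{i:j_i<J\}$. The coefficients $\theta_i$, $i\in\Lambda$, receive independent priors (1), with $\tau=\tau(\epsilon)$ and $w=w(\epsilon)$. The others are set to zero. Define
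$$v=\tau^2/\epsilon^2,\qquad\rho=w/\sqrt v.$$
Our standing assumption is that, for some $q_1\ge q_2>0$,
$$v\ge L,\qquad\epsilon^{q_1}\le\rho\le\epsilon^{q_2}.\tag{5}$$

Let $G_\Lambda$ be the restriction of $G$ to $\Lambda\times\Lambda$, and $H=G_\Lambda+I/v$. Then $\sum_k|H_{ik}|\,d(i,k)\le\Gamma$. The statistics $y_i=\epsilon^{-1}\int Ke_i\,dY_\epsilon$, $i\in\Lambda$, satisfy
$$y=\epsilon^{-1}(G\theta)_\Lambda+Z,\qquad Z\sim\mathcal N(0,G_\Lambda).$$
By Bayes' formula, the posterior law of the coefficient vector divided by $\epsilon$ is
$$\Pi(du\mid y)\propto\exp\Big(\langle y,u\rangle-\tfrac12\langle u,Hu\rangle\Big)\prod_{i\in\Lambda}\Big(\delta_0(du_i)+\frac{\rho}{\sqrt{2\pi}}\,du_i\Big).\tag{6}$$
From now on $u$ is a draw from (6), and $\mathbb P,\mathbb E$ refer to the joint law of $(y,u)$ when the signal is $f$. We study three rules $\hat f=\sum_i\hat\theta_ie_i$, with $\hat\theta=\epsilon\hat u$:

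- the posterior median, $\hat u_i=\mathrm{Med}(u_i\mid y)$;
- the posterior mean, $\hat u=\mathbb E(u\mid y)$;
- the posterior draw, $\hat u=u$, whose risk is the expected posterior loss.

We shall often use the law of $u_i$ given $y$ and $(u_k)_{k\ne i}$. Put $m_i=H_{ii}^{-1/2}\big(y_i-\sum_{k\ne i}H_{ik}u_k\big)$. By (6), the conditional odds of $\{u_i\ne0\}$ are
$$O_i=\rho H_{ii}^{-1/2}e^{m_i^2/2},\qquad\text{and given }u_i\ne0,\quad\sqrt{H_{ii}}\,u_i\sim\mathcal N(m_i,1).\tag{7}$$

## 3 Maxisets and associated functional spaces

For $s>0$ we put
$$\alpha=\frac{2s}{2s+2a+1},\qquad\sigma=\alpha\big(a+\tfrac12\big),$$
so that $2^{-J\sigma}\asymp t^\alpha$. The maxiset of a rule $\hat f$ is
$$MS(\hat f,\|\cdot\|_p^p,t_\epsilon^{p\alpha})=\Big\{f\in L_p:\ \limsup_{\epsilon\to0}\,t_\epsilon^{-p\alpha}\,\mathbb E\|\hat f-f\|_{L_p}^p<\infty\Big\}.$$

### 3.1 Besov and weak Besov spaces

For a set of indices $A$, let $\mu(A)=\sum_{i\in A}2^{\gamma j_i}$. Note that $\mu(\Lambda)\asymp t^{-p}$.

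**Definition 1.** A function $f\in L_p$ belongs to the Besov space $B^\sigma_{p,\infty}$ if $\sup_j2^{j\sigma}\|\theta_{\{i:\,j_i\ge j\}}\|_X<\infty$.

**Definition 2.** For $0<r<p$, a function $f\in L_p$ belongs to the weak Besov space $W_r^{p,a}$ if $\sup_{\lambda>0}\lambda^r\mu\{i:|\theta_i|>\lambda\}<\infty$.

The link between $\mu$ and the loss is
$$c\,\sup_{\lambda>0}\lambda\,\mu\{|z_i|>\lambda\}^{1/p}\le\|z\|_X\le C\int_0^\infty\mu\{|z_i|>\lambda\}^{1/p}\,d\lambda.\tag{8}$$
This is a form of the Temlyakov property used by [Kerkyacharian and Picard, 2000]. To check it, take $z=\mathbf 1_A$ in (3). At each point the sum is comparable to its largest term, so $\|\mathbf 1_A\|_X^p\asymp\mu(A)$. Monotonicity then gives the left inequality, and a decomposition of $z$ into dyadic layers gives the right one. Since $\gamma\ge0$, (8) implies $\|z\|_\infty\le C\|z\|_X$.

### 3.2 The known maxiset result

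When $(a,p)=(0,2)$, $\mu$ is the counting measure and $W_r^{2,0}$ is the usual weak Besov space $W_r$. Theorem 3 of [Autin et al., 2006] concerns this case, with $K$ the identity. It assumes $1+v=1/t_\epsilon$ and $\epsilon^{q'}\le w\le\epsilon^q$, where $q>63/2$ for the median and $q>65/2$ for the mean. Its conclusion is
$$MS\big(\hat f,\|\cdot\|_2^2,t_\epsilon^{4s/(2s+1)}\big)=B^{s/(2s+1)}_{2,\infty}\cap W_{2/(2s+1)},\tag{9}$$
which is also the maxiset of hard and soft thresholding.

## 4 Maxiset results for Gaussian priors with large variance

**Theorem 1.** *Assume (2), (K1)–(K3) and (5), and let $s>0$. Put*
$$\phi_\epsilon=\begin{cases}\rho/\sqrt L&\text{for the posterior median and the posterior mean,}\\ \rho\sqrt L&\text{for the posterior draw.}\end{cases}$$
*For each of the three rules,*
$$MS(\hat f,\|\cdot\|_p^p,t_\epsilon^{p\alpha})=\begin{cases}B^\sigma_{p,\infty}\cap W^{p,a}_{p(1-\alpha)}&\text{if }\phi_\epsilon=O(t_\epsilon^{p\alpha})\text{ and }1/v=O(t_\epsilon^\alpha),\\[2pt] \{0\}&\text{if }\phi_\epsilon=O(t_\epsilon^{p\alpha})\text{ and }1/v\ne O(t_\epsilon^\alpha),\\[2pt] \emptyset&\text{if }\phi_\epsilon\ne O(t_\epsilon^{p\alpha}).\end{cases}$$

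**Remark 1.** In the setting of Section 3.2, take $1+v=1/t_\epsilon$ and $w=\epsilon^q$ with $q>-1/2$. Then $\rho\asymp\epsilon^qt_\epsilon^{1/2}$. For the median and the mean, (9) holds if and only if
$$q\ge\frac{4s}{2s+1}-\frac12,$$
and otherwise the maxiset is empty. So (9) holds for all $s$ if and only if $q\ge3/2$. With $q=1$, it holds exactly for $s\le3/2$.

**Remark 2.** Under the assumptions of the theorem, one prior is in the first case for every $s>0$ if and only if
$$\liminf_{\epsilon\to0}\frac{\log v}{L}\ge1\qquad\text{and}\qquad\liminf_{\epsilon\to0}\frac{\log(1/\rho)}{L}\ge p.$$
Thus the variance chosen by [Autin et al., 2006] has the smallest polynomial order that allows adaptation.

**Remark 3.** If $\rho=t_\epsilon^{p\alpha}$ and $v=1/t_\epsilon$, the median and the mean have the full maxiset, while that of the posterior draw is empty. A gap between a posterior and its point estimates was found for empirical Bayes priors by [Castillo and Mismer, 2018].

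The proof of Theorem 1 rests on two propositions. Proposition 2 locates the nonzero coefficients of a posterior draw. Proposition 3 shows that the spurious ones cost exactly the order $\phi_\epsilon$. We first identify the point around which the posterior fluctuates.

### 4.1 Centering the posterior

**Lemma 1.** *For $z\in\mathbb R^\Lambda$, $\ \|H^{-1}z\|_\infty\le C\|z\|_\infty$ and $\|H^{-1}z\|_X\le C\|z\|_X$.*

The proof is in the Appendix. Define $\theta^*=H^{-1}(G\theta)_\Lambda$ and $u^*=\theta^*/\epsilon$. Then $y=Hu^*+Z$ and
$$H(\theta^*-\theta_\Lambda)=(G\theta_{\Lambda^c})_\Lambda-\theta_\Lambda/v.\tag{10}$$
We call $f$ *admissible* if $f\in B^\sigma_{p,\infty}$ and $\|f\|_{L_p}/v=O(t^\alpha)$. By (10), (K3) and Lemma 1, an admissible $f$ satisfies
$$\|\theta^*-\theta\|_X\le Ct^\alpha.\tag{11}$$

**Lemma 2.** *Let $\Delta=\|u-u^*\|_\infty$. There is $M\ge1$, independent of $f$ and $\epsilon$, such that $\Delta'=\Delta\,\mathbf 1\{\Delta>M\sqrt L\}$ satisfies*
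$$\mathbb P(\Delta>M\sqrt L)\le\mathbb E\Delta'\le\mathbb E\Delta'^{\,p}\le\rho^3.\tag{12}$$
*Moreover, for the three rules,*
$$\mathbb E\|\hat\theta-\theta^*\|_\infty^p\le Ct^p.\tag{13}$$

**Proof.** Let $U_i=m_i-\sqrt{H_{ii}}\,u_i=H_{ii}^{-1/2}(y-Hu)_i$, and let $T_i^2=2\log(\sqrt{H_{ii}}/\rho)\le CL$. Condition on $y$ and $(u_k)_{k\ne i}$, and apply (7). Given $u_i\ne0$, $U_i$ is standard normal. If $u_i=0$, then $U_i=m_i$, and when $|m_i|>T_i+x$ this case has probability at most $1/O_i\le e^{-x^2/2}$. Hence
$$\mathbb P(|U_i|>T_i+x)\le2e^{-x^2/2},\qquad x>0.$$
Since $(H(u-u^*))_i=Z_i-\sqrt{H_{ii}}\,U_i$, Lemma 1 gives
$$\mathbb P\big(\Delta>C(\sqrt L+x)\big)\le3|\Lambda|e^{-x^2/2}.$$
As $|\Lambda|\le C\epsilon^{-2}$ and $\rho\ge\epsilon^{q_1}$, integration yields (12) for $M$ large. This proves (13) for the draw. For the median and the mean we have, for every real $b$,
$$|\hat u_i-b|\le2\,\mathbb E\big(|u_i-b|\ \big|\ y\big),\tag{14}$$
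and (13) follows from Jensen's inequality. $\square$

### 4.2 Location of the nonzero coefficients

Let $S=\{i\in\Lambda:u_i\ne0\}$. A large coefficient may activate its neighbors, which may in turn activate theirs. The next result limits this propagation.

**Proposition 2.** *Let $0<h<1$. There are $\eta\in(0,1)$ and $C_1$, independent of $f$ and $\epsilon$, with the following property. Put $E=\{i\in\Lambda:|\theta_i^*|>\eta t\}$. There is a deterministic set $D$ with*
$$E\subset D\subset\Lambda,\qquad\mu(D)\le C_1\mu(E),$$
*such that $\mathbb P(I\subset S)\le\rho^{h|I|}$ for every $I\subset\Lambda\setminus D$ with one or two elements.*

The proof is a counting argument in the manner of [Peierls, 1936], combined with the classical device of growing a ball until its boundary is small. Connected subgraphs of a sparsified Gram matrix were used for variable selection by [Jin et al., 2014].

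**Proof of Proposition 2.**

*Step 1: a set that receives little signal is rarely contained in $S$.* For $A\subset\Lambda$ and $\zeta>0$, put
$$b^A=\big(H(u^*-u_{\Lambda\setminus A})\big)_A,\qquad\Omega_A=\big\{A\subset S,\ \|b^A\|_2^2\le\zeta L|A|\big\}.$$
Condition on $y$ and $u_{\Lambda\setminus A}$, which determine $b^A$. By (6), the ratio of the probabilities of $\{A\subset S\}$ and $\{u_A=0\}$ is
$$\rho^{|A|}(\det H_{AA})^{-1/2}\exp\big(\tfrac12Q(Z_A+b^A)\big),\qquad Q(z)=\langle z,H_{AA}^{-1}z\rangle.$$
Fix $h<h_1<h_2<1$. Since $\min(1,x)\le x^{h_1}$, the conditional probability of $\{A\subset S\}$ is at most this ratio to the power $h_1$. By (K1), $H_{AA}\ge G_{AA}\ge c_1I$, so
$$h_1Q(Z_A+b^A)\le h_2\langle Z_A,G_{AA}^{-1}Z_A\rangle+C\|b^A\|_2^2.$$
The quadratic form in $Z_A$ has the $\chi^2$ law with $|A|$ degrees of freedom. Therefore $\mathbb P(\Omega_A)\le(C\rho^{h_1}e^{C\zeta L})^{|A|}$. As $\rho\le e^{-q_2L}$, we can fix $\zeta>0$ and $h'>h$ such that
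$$\mathbb P(\Omega_A)\le(C\rho^{h'})^{|A|}\qquad\text{for all }A\subset\Lambda.\tag{15}$$

*Step 2: a set with a small boundary receives little signal.* Fix $\eta\in(0,1)$ and an integer $r\ge1$ with $\Gamma^2(\eta+M/r)^2\le\zeta/2$. Call $i,k\in\Lambda$ neighbors if $d(i,k)\le r$. Each index is its own neighbor, and by (4) it has at most $d_0$ neighbors, for a constant $d_0$. Define $\delta$ by $6\delta d_0\Gamma^2M^2=\zeta/2$.

For $A\subset S\setminus E$, let $\partial A$ be the set of points of $(S\cup E)\setminus A$ that have a neighbor in $A$. We claim that
$$\Delta\le M\sqrt L,\quad A\subset S\setminus E,\quad|\partial A|\le6\delta|A|\qquad\Longrightarrow\qquad\Omega_A\text{ occurs}.\tag{16}$$
Indeed, all entries of $u^*-u_{\Lambda\setminus A}$ are then at most $M\sqrt L$ in absolute value. Those in $A$, and those outside $S\cup E$, are at most $\eta\sqrt L$. So (4) gives $|b_k^A|\le\Gamma(\eta+M/r)\sqrt L$ if $k\in A$ has no neighbor in $\partial A$. There are at most $d_0|\partial A|$ other points in $A$, and they satisfy $|b_k^A|\le\Gamma M\sqrt L$. Summing the squares proves (16).

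*Step 3: construction of $D$.* For an integer $R\ge1$, for $i\in\Lambda$ and for $n\ge0$, put
$$V_n(i)=\Big\{k\in\Lambda:\ j_k\ge j_i-R-r,\ \ |j_k-j_i|\le(n+1)r,\ \ |x_k-x_i|\le(n+1)r\,2^{R+r-j_i}\Big\}.$$
Consider the points of $V_n(i)$ with level below $j_i-R$. There are none if $(n+1)r\le R$. In any case they occupy at most $r$ levels, and their number is at most $C_r(n+1)$, where $C_r$ does not depend on $R$. We can therefore fix $R$ so large that
$$\#\{k\in V_n(i):j_k<j_i-R\}\le\delta(1+\delta)^n\qquad\text{for all }i\text{ and }n.\tag{17}$$
Define
$$D=E\cup\big\{i\in\Lambda:\ |E\cap V_n(i)|>\delta(1+\delta)^n\text{ for some }n\ge0\big\}.$$
For given $k$ and $n$, at most $C(n+1)^2$ indices $i$ satisfy $k\in V_n(i)$, and all of them have $j_i\le j_k+R+r$. Since $\gamma\ge0$,
$$\mu(D\setminus E)\le\sum_{n\ge0}\frac1{\delta(1+\delta)^n}\sum_{k\in E}\ \sum_{i:\,k\in V_n(i)}2^{\gamma j_i}\le C\sum_{n\ge0}\frac{(n+1)^2}{(1+\delta)^n}\,\mu(E).$$
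This gives $\mu(D)\le C_1\mu(E)$.

*Step 4: each $i\in S\setminus D$ lies in a connected set $A(i)\subset S\setminus E$ with $|\partial A(i)|\le3\delta|A(i)|$.* Let $A_n$ be the set of points reached from $i$ in at most $n$ steps between neighbors, staying in $\{k\in S\setminus E:j_k\ge j_i-R\}$. Since $\Lambda$ is finite, there is a first $n$ with $|A_{n+1}|\le(1+\delta)|A_n|$. For this $n$ we have $|A_n|\ge(1+\delta)^n$.

A step from a point of level at least $j_i-R$ changes the level by at most $r$, and the position by at most $r2^{R+r-j_i}$. Hence $\partial A_n\subset V_n(i)$. A point of $\partial A_n$ belongs to $A_{n+1}\setminus A_n$, or has level below $j_i-R$, or belongs to $E$. Each of these three classes has at most $\delta|A_n|$ points: the first by the choice of $n$, the second by (17), the third because $i\notin D$. We take $A(i)=A_n$.

*Step 5: conclusion.* Suppose that $I\subset S$ and $\Delta\le M\sqrt L$. The set $A=\bigcup_{i\in I}A(i)$ satisfies $\partial A\subset\bigcup_{i\in I}\partial A(i)$. So $|\partial A|\le6\delta|A|$, and $\Omega_A$ occurs by (16).

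A connected set of at most $n$ points containing $i$ is the range of a walk of length $2n$ started at $i$. There are thus at most $d_0^{4n}$ possible sets $A$ of size $n$. By (12) and (15),
$$\mathbb P(I\subset S)\le\rho^3+\sum_{n\ge|I|}(Cd_0^4\rho^{h'})^n\le\rho^{h|I|}.\qquad\square$$

### 4.3 The cost of the spurious coefficients

Fix $h\in(3/4,1)$ with $q_1(1-h)<p\alpha/4$, and let $\eta,E,D$ be given by Proposition 2.

**Proposition 3.** *If $f$ is admissible, each of the three rules satisfies*
$$\mathbb E\|\hat\theta_{D^c}\|_X^p\le C\phi_\epsilon\qquad\text{and}\qquad\mathbb E\|\hat\theta-\theta^*\|_X^p\ge c\,\phi_\epsilon.$$

We reduce the problem, at most indices, to a one-dimensional computation of the kind made by [Johnstone and Silverman, 2004].

**Proof of Proposition 3.** Put
$$T=\sqrt{2\log(1/\rho)}\asymp\sqrt L,\qquad\xi_i=Z_i/\sqrt{G_{ii}},\qquad\pi_i=\min\big(1,\rho e^{\xi_i^2/2}\big).$$
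Each $\xi_i$ is standard normal and is a function of $y$. Splitting the integrals at $|\xi_i|=T$, we get, for fixed $p'>1$,
$$\mathbb E\pi_i\le C\rho T,\qquad\mathbb E\pi_i^{p'}\le C\rho/T.\tag{18}$$

*Step 1: most indices are far from any signal.* Let $F=\{i\in\Lambda:|u_i^*|>L^{-1/2}\}=\{i\in\Lambda:|\theta_i^*|>t/L\}$. This set contains $E$. By (11) and the Besov condition, $\|\theta^*_{\{j_i\ge J/2\}}\|_X\le Ct^{\alpha/2}$. Counting the levels below $J/2$ separately and using (8),
$$\mu(F\cup D)\le C\mu(F)\le Ct^{-p/2}+CL^pt^{-p+p\alpha/2}.$$
Let $\mathcal V(i)=\{k\in\Lambda:d(i,k)\le L\}$. Call $i\in\Lambda$ *quiet* if $\mathcal V(i)$ does not meet $F\cup D$. Let $\Lambda_0$ be the set of $i\in\Lambda$ such that every point of $\mathcal V(i)$, including $i$, is quiet. By (4), $\mu(\mathcal V(k))\le CL^{2+\gamma}\mu(\{k\})$. Applying this twice gives
$$\mu(\Lambda\setminus\Lambda_0)\le CL^{4+2\gamma}\mu(F\cup D)\le\epsilon^{p\alpha/4}t^{-p}.\tag{19}$$

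*Step 2: the posterior at a quiet index.* For $i$ quiet, consider the event
$$\mathcal A_i=\big\{u_k=0\ \text{ for all }k\in\mathcal V(i)\setminus\{i\}\big\}\cap\big\{|u_k-u_k^*|\le M\sqrt L\ \text{ for all }k\ne i\big\}.$$
It does not involve $u_i$. By Proposition 2 applied to pairs, and by (12),
$$\mathbb P(u_i\ne0,\ \mathcal A_i^c)\le CL^2\rho^{3/2}.\tag{20}$$
On $\mathcal A_i$, (4) gives
$$\big|\sqrt{H_{ii}}\,m_i-Z_i\big|=\Big|\sum_{k\in\mathcal V(i)}H_{ik}u_k^*+\sum_{k\in\Lambda\setminus\mathcal V(i)}H_{ik}(u_k^*-u_k)\Big|\le\frac{\Gamma(1+M)}{\sqrt L}.$$
Since $v\ge L$, it follows that
$$m_i=\xi_i\big(1+O(T^{-2})\big)+O(T^{-1})\qquad\text{on }\mathcal A_i.\tag{21}$$
If $|\xi_i|\le2T$, then $m_i^2=\xi_i^2+O(1)$. If $|\xi_i|>2T$, then $O_i\ge1$ and $\pi_i=1$. In both cases (7) yields
$$\mathbb P\big(u_i\ne0\ \big|\ y,(u_k)_{k\ne i}\big)\asymp\pi_i\qquad\text{on }\mathcal A_i.\tag{22}$$

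*Step 3: the upper bound.* For $i\in\Lambda\setminus D$ we have $|u_i^*|\le\sqrt L$, so
$$|u_i|\le2M\sqrt L\,\mathbf 1\{u_i\ne0\}+\Delta'.\tag{23}$$
Let $z_i=\mathbf 1\{u_i\ne0\}$ for the draw, and $z_i=\Pi(u_i\ne0\mid y)$ for the other two rules. Take $1<p'<p$. Since $0\le z_i\le1$, (8) and Markov's inequality give $\|z_A\|_X^p\le C\sum_{i\in A}2^{\gamma j_i}z_i^{p'}$ for any $A\subset\Lambda$. Also $\epsilon\|\mathbf 1_\Lambda\|_X\le C$. Using (23), (14) and (12), we obtain
$$\mathbb E\|\hat\theta_{D^c}\|_X^p\le Ct^p\sum_{i\in\Lambda\setminus D}2^{\gamma j_i}\,\mathbb Ez_i^{p'}+C\rho^3.$$

For $i\notin\Lambda_0$ we use $\mathbb Ez_i^{p'}\le\rho^h$. By (19) and the choice of $h$, these indices contribute at most $C\epsilon^{p\alpha/4}\rho^h=o(\rho/T)$.

For $i\in\Lambda_0$, (22) gives
$$\Pi(u_i\ne0\mid y)\le C\pi_i+\Pi(u_i\ne0,\ \mathcal A_i^c\mid y).$$
By (18) and (20), $\mathbb Ez_i^{p'}$ is then at most $C\rho T$ for the draw, and at most $C\rho/T$ for the median and the mean. As $t^p\mu(\Lambda)\le C$, the upper bound follows.

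*Step 4: a large noise value at $i\in\Lambda_0$ rarely activates another index.* By (K1), the correlation $\varrho$ of $\xi_i$ and $\xi_k$, $k\ne i$, satisfies $|\varrho|\le\varrho_0:=1-c_1/\Gamma$. Fix $\kappa\in(\sqrt{\varrho_0},1)$. If $\xi_i\ge\kappa T$, then
$$|\xi_k|>T/\kappa\qquad\text{or}\qquad|\xi_i-\varrho\xi_k|\ge(\kappa-\varrho_0/\kappa)T.$$
The variable $\xi_i-\varrho\xi_k$ is independent of $\xi_k$ and has variance at most one. So
$$\mathbb E\big[\pi_k\mathbf 1\{\xi_i\ge\kappa T\}\big]\le\rho^{1/\kappa^2}+\rho^{(\kappa-\varrho_0/\kappa)^2}\,\mathbb E\pi_k\le CT\rho^{1+c}.$$
Every $k\in\mathcal V(i)\setminus\{i\}$ is quiet. Apply (20) and (22) at each such $k$, sum over $k$, and use (12). Uniformly in $i\in\Lambda_0$, this gives
$$\mathbb P(\xi_i\ge\kappa T,\ \mathcal A_i^c)\le\rho^3+CL^2\big(L^2\rho^{3/2}+T\rho^{1+c}\big)=o(\rho/T).\tag{24}$$

*Step 5: the lower bound.* Let $i\in\Lambda_0$ and $c_2=\kappa/(2\sqrt\Gamma)$. On $\mathcal A_i\cap\{\xi_i\ge\kappa T\}$, (7) and (21) show that a nonzero $u_i$ exceeds $c_2T$ with conditional probability $1-o(1)$. For the draw, (22) and (24) then give
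$$\mathbb P(u_i\ge c_2T)\ge c\,\mathbb E\big[\pi_i\mathbf 1\{\kappa T\le\xi_i\le T\}\big]-o(\rho/T)\ge c\rho T.$$

For the other two rules, fix a small $\delta_1>0$ and consider $\mathcal B=\{\xi_i\ge T+B/T\}$. By (7) and (21), we can fix $B$ so large that $O_i\ge1/\delta_1$ on $\mathcal A_i\cap\mathcal B$. We have $\mathbb P(\mathcal B)\ge c\rho/T$. By (24), (12) and Markov's inequality, outside a subset of $\mathcal B$ of probability $o(\rho/T)$,
$$\Pi(\mathcal A_i^c\mid y)\le\delta_1\qquad\text{and}\qquad\mathbb E(\Delta'\mid y)\le1.$$
For these $y$, $\Pi(u_i\ge c_2T\mid y)\ge1-3\delta_1$. So the median is at least $c_2T$. By (23), the mean is at least
$$(1-3\delta_1)c_2T-6\delta_1M\sqrt L-1\ge c_2T/2,$$
provided $\delta_1$ was chosen small enough.

Since $|u_i^*|\le L^{-1/2}$, all three rules satisfy $\mathbb P(|\hat\theta_i-\theta_i^*|>ct)\ge c\phi_\epsilon$ for $i\in\Lambda_0$. By (8) and (19),
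$$\mathbb E\|\hat\theta-\theta^*\|_X^p\ge c\,t^p\mu(\Lambda_0)\,\phi_\epsilon\ge c\,\phi_\epsilon.\qquad\square$$

### 4.4 Proof of Theorem 1

We show that $f$ belongs to the maxiset if and only if
$$f\text{ is admissible},\qquad\phi_\epsilon=O(t^{p\alpha}),\qquad f\in W^{p,a}_{p(1-\alpha)}.\tag{25}$$
This gives the three cases, because the admissible functions form $B^\sigma_{p,\infty}$ if $1/v=O(t^\alpha)$, and $\{0\}$ otherwise. Constants may now depend on $f$.

Put $N(\lambda)=\mu\{|\theta_i|>\lambda\}$. For admissible $f$, Proposition 2, (8) and (11) give
$$\mu(D)\le C_1\mu(E)\le C_1N(\eta t/2)+Ct^{-p(1-\alpha)}.\tag{26}$$

*Sufficiency.* Assume (25), and write
$$\hat\theta-\theta=(\hat\theta-\theta^*)_D+\hat\theta_{D^c}-\theta^*_{D^c}+(\theta^*-\theta).$$
By (8), (13) and (26), the first term satisfies $\mathbb E\|(\hat\theta-\theta^*)_D\|_X^p\le Ct^p\mu(D)\le Ct^{p\alpha}$. Proposition 3 bounds the second term, and (11) the last. Outside $D$ we have $|\theta_i^*|\le\min(|\theta_i|,t)+|\theta_i^*-\theta_i|$. So (8) gives
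$$\|\theta^*_{D^c}\|_X\le C\int_0^tN(\lambda)^{1/p}\,d\lambda+Ct^\alpha\le Ct^\alpha.$$
Hence $f$ belongs to the maxiset.

*Necessity.* Assume that $\mathbb E\|\hat\theta-\theta\|_X^p\le Ct^{p\alpha}$. Since $\hat\theta$ vanishes outside $\Lambda$, we have $\|\theta_{\Lambda^c}\|_X\le Ct^\alpha\le C2^{-J\sigma}$. Every large $j$ satisfies $J\le j\le J+C$ for some $\epsilon$, so $f\in B^\sigma_{p,\infty}$.

By (13),
$$\|\theta^*-\theta\|_\infty\le\mathbb E\|\hat\theta-\theta^*\|_\infty+C\,\mathbb E\|\hat\theta-\theta\|_X\le Ct^\alpha.$$
Taking sup-norms in (10), we get $\|\theta_\Lambda\|_\infty/v\le Ct^\alpha$. So either $f=0$ or $1/v=O(t^\alpha)$, and $f$ is admissible. Now Proposition 3 and (11) give
$$c\,\phi_\epsilon\le\mathbb E\|\hat\theta-\theta^*\|_X^p\le Ct^{p\alpha}.$$

It remains to prove the weak Besov condition. By Proposition 3 again,
$$\|\theta_{D^c}\|_X\le C\,\mathbb E\|\hat\theta-\theta\|_X+\mathbb E\|\hat\theta_{D^c}\|_X\le Ct^\alpha.$$
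We finish with a recursion on scales, as [Autin et al., 2010] did for model selection. Let $\lambda=\eta t/2$ and $0<b<1$. By (8) and (26),
$$N(b\lambda)\le\mu(D)+C(b\lambda)^{-p}\|\theta_{D^c}\|_X^p\le C_1N(\lambda)+C_b\lambda^{-p(1-\alpha)}.$$
Choose $b$ with $C_1b^{p(1-\alpha)}\le1/2$, and put $\Phi(\lambda)=\lambda^{p(1-\alpha)}N(\lambda)$. Letting $\epsilon$ vary, we find $\lambda_0>0$ such that
$$\Phi(b\lambda)\le\tfrac12\Phi(\lambda)+C\qquad\text{for }0<\lambda\le\lambda_0.$$
By (8), $\Phi(\lambda)\le C\lambda^{-p\alpha}\|\theta\|_X^p$, so $\Phi$ is bounded on $[b\lambda_0,\infty)$. Iterating the recursion shows that $\Phi$ is bounded on $(0,\infty)$. Thus $f\in W^{p,a}_{p(1-\alpha)}$. $\square$

## 5 Appendix: More on the operators

**Proof of Lemma 1.** Since $1/v\to0$, a Neumann series reduces the claim to the same bounds for $G_\Lambda^{-1}$, uniformly in $J$.

*The sup-norm.* We commute $G$ with slowly varying cutoffs, a technique used by [Sjöstrand, 1995]. Let $z\in\mathbb R^\Lambda$ with $\|z\|_\infty=1$, and put $g=\|G_\Lambda z\|_\infty$. Let $R\ge1$ be an integer. The constants below do not depend on $R$.

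Put $\varphi_i=\min(1,(J-j_i)_+/R)$, which vanishes outside $\Lambda$. We have
$$(G(\varphi z))_i=\varphi_i(Gz)_i+\sum_kG_{ik}(\varphi_k-\varphi_i)z_k,$$
so $\|G(\varphi z)\|_\infty\le g+\Gamma/R$. By (K3),
$$|z_i|\le m:=C(g+1/R)\qquad\text{if }j_i\le J-R.$$

Now let $P=\{k\in\Lambda:j_k\ge J-R\}$ and fix $i\in P$. With $\beta=c_1/(2\Gamma)$, put
$$\chi_k=\big(1+\beta\,2^{J-R}|x_k-x_i|\big)^{-1},\qquad k\in P.$$
For $k,l\in P$ we have $|\chi_k-\chi_l|\le\beta\chi_l\,d(k,l)$. Schur's test and (4) give
$$\|G_{PP}(\chi z_P)-\chi\,G_{PP}z_P\|_2\le\tfrac{c_1}2\|\chi z_P\|_2.$$
Hence, by (K1),
$$\tfrac{c_1}2|z_i|\le\tfrac{c_1}2\|\chi z_P\|_2\le\|\chi\,G_{PP}z_P\|_2.$$
If $k\in P$ has level $J-R+n$, then (K2) gives $|(G_{PP}z_P)_k|\le g+Cm2^{-\nu n}$. The sum of the $\chi_k^2$ over this level is at most $C2^n$. Summing over $0\le n<R$, we get $|z_i|\le C2^{R/2}g+Cm$.

Altogether, $1\le C2^{R/2}g+C/R$. Fixing $R$ large gives $g\ge c$, as required.

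*The norm of $X$.* By symmetry and interpolation, $G$ and $G_\Lambda^{-1}$ are bounded on $\ell_p$, uniformly in $J$. If $(a,p)=(0,2)$, then $X=\ell_2$ and we are done. Otherwise $\gamma>0$. By (3), $\|z\|_X\asymp2^{j\gamma/p}\|z\|_{\ell_p}$ for $z$ supported on level $j$. Summing geometric series, we obtain
$$\|z_\Lambda\|_X\le C2^{J\gamma/p}\|z_\Lambda\|_{\ell_p},\qquad2^{J\gamma/p}\|z_{\Lambda^c}\|_{\ell_p}\le C\|z\|_X.$$
Given $z\in\mathbb R^\Lambda$, let $z'=G^{-1}z$, so that $\|z'\|_X\le C\|z\|_X$ by (K3). Then
$$G_\Lambda^{-1}z=z'_\Lambda+G_\Lambda^{-1}(Gz'_{\Lambda^c})_\Lambda,$$
and the preceding bounds show that both terms have norm at most $C\|z'\|_X$. $\square$

**Proof of Proposition 1.** We use the following standard facts on the circle ([Taylor, 1996], Chapters 7 and 13).

- A pseudo-differential operator of order $m$ maps the Sobolev space $H_p^b$ to $H_p^{b-m}$, and $B^b_{\infty,\infty}$ to $B^{b-m}_{\infty,\infty}$, for all real $b$ and $1<p<\infty$.
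- Off the diagonal, its kernel $k$ satisfies $|\partial_x^n\partial_{x'}^nk(x,x')|\le C|x-x'|^{-1-m-2n}$ whenever $1+m+2n>0$.
- If it is elliptic, self-adjoint and injective, it has a pseudo-differential inverse of order $-m$.

We also use the wavelet characterizations of these spaces ([Meyer, 1990]). All three facts apply to $A=K^*K$, of order $-2a$, and $G_{ik}=\langle Ae_i,e_k\rangle$.

Let $g=\sum_iz_ie_i$. Then
$$\|z\|_2\asymp\|g\|_{H_2^{-a}}\le C\|Ag\|_{H_2^a}\le C\|Kg\|_{L_2},$$
which is (K1). Since $(Gz)_i=2^{aj_i}\langle Ag,\psi_i\rangle$, we have
$$\|z\|_\infty\asymp\|g\|_{B_{\infty,\infty}^{-a-1/2}},\qquad\|Gz\|_\infty\asymp\|Ag\|_{B_{\infty,\infty}^{a-1/2}},\qquad\|Gz\|_X\asymp\|Ag\|_{H_p^{2a}}.$$
As $A$ is an isomorphism from $B_{\infty,\infty}^{-a-1/2}$ onto $B_{\infty,\infty}^{a-1/2}$ and from $L_p$ onto $H_p^{2a}$, (K3) follows.

For (K2), let $j_i\le j_k$. First,
$$|G_{ik}|\le\|Ae_i\|_{H_2^{a+3}}\|e_k\|_{H_2^{-a-3}}\le C2^{-3(j_k-j_i)}.$$
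This suffices when $2^{j_i}|x_i-x_k|$ is at most a fixed large constant. Otherwise both functions have vanishing moments, and their supports are at distance at least $|x_i-x_k|/2$. Choose $n$ with $\nu'=2n+1-2a\ge6$. Taylor's formula in each variable, with $n$ vanishing moments, gives
$$|G_{ik}|\le C2^{-\nu'(j_i+j_k)/2}|x_i-x_k|^{-\nu'}=C2^{-\nu'(j_k-j_i)/2}\big(2^{j_i}|x_i-x_k|\big)^{-\nu'}.$$
So (K2) holds with $\nu=3$. $\square$

## References

[Autin et al., 2006] Autin, F., Picard, D. and Rivoirard, V. Large variance Gaussian priors in Bayesian nonparametric estimation: a maxiset approach. *Math. Methods Statist.* 15.

[Autin et al., 2010] Autin, F., Le Pennec, E., Loubes, J.-M. and Rivoirard, V. Maxisets for model selection. *Constr. Approx.* 31.

[Castillo and Mismer, 2018] Castillo, I. and Mismer, R. Empirical Bayes analysis of spike and slab posterior distributions. *Electron. J. Stat.* 12.

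[Castillo et al., 2015] Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. Bayesian linear regression with sparse priors. *Ann. Statist.* 43.

[Castillo and van der Vaart, 2012] Castillo, I. and van der Vaart, A. Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* 40.

[Cohen et al., 2001] Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.* 11.

[Gugushvili et al., 2020] Gugushvili, S., van der Vaart, A. and Yan, D. Bayesian linear inverse problems in regularity scales. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

[Hoffmann et al., 2015] Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. On adaptive posterior concentration rates. *Ann. Statist.* 43.

[Jin et al., 2014] Jin, J., Zhang, C.-H. and Zhang, Q. Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* 15.

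[Johnstone and Silverman, 2004] Johnstone, I. M. and Silverman, B. W. Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* 32.

[Kerkyacharian and Picard, 2000] Kerkyacharian, G. and Picard, D. Thresholding algorithms, maxisets and well-concentrated bases. *Test* 9.

[Meyer, 1990] Meyer, Y. *Ondelettes et opérateurs I.* Hermann.

[Peierls, 1936] Peierls, R. On Ising's model of ferromagnetism. *Proc. Cambridge Philos. Soc.* 32.

[Ray, 2013] Ray, K. Bayesian inverse problems with non-conjugate priors. *Electron. J. Stat.* 7.

[Rivoirard, 2005] Rivoirard, V. Bayesian modelling of sparse sequences and maxisets for Bayes rules. *Math. Methods Statist.* 14.

[Sjöstrand, 1995] Sjöstrand, J. Wiener type algebras of pseudodifferential operators. *Séminaire Équations aux Dérivées Partielles 1994–1995*, École Polytechnique.

[Taylor, 1996] Taylor, M. E. *Partial Differential Equations II and III.* Springer.

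[Yoo et al., 2017] Yoo, W. W., Rivoirard, V. and Rousseau, J. Adaptive supremum norm posterior contraction: wavelet spike-and-slab and anisotropic Besov spaces. arXiv:1708.01909.
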